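# Uncertainty relations with quantum memory for the Wehrl entropy of compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two uncertainty relations with quantum memory for the coherent state measurement of every irreducible representation of every compact connected Lie group. The bipartite relation bounds the conditional Wehrl entropy in terms of the conditional von Neumann entropy. For a spin $j$ it is attained at $2j+1$ values of the latter. For the highest weights $n\varpi$ of any group it is optimal up to $O(n^{-2})$ at every fixed value. The tripartite relation bounds the sum of the Wehrl entropies conditioned on two memories by $2\ln(d(\lambda)/d(\lambda/2))$, where $\lambda$ is the highest weight and $d$ is Weyl's dimension polynomial. This is the exact minimum whenever the Dynkin labels of $\lambda$ are even, in particular for every integer spin. Both relations follow from a new logarithmic Sobolev inequality with quantum memory on flag manifolds, which on coherent states reduces to Weyl's dimension formula.

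## 1 Introduction

An observer whose quantum memory is entangled with a system can predict measurements on that system better than any classical observer. Entropic uncertainty relations with quantum memory quantify the limits of this advantage [2, 4]. In the bipartite scenario, they bound the uncertainty of one observer in terms of the conditional von Neumann entropy. In the tripartite scenario, they show that two observers cannot both know the outcome.

The Wehrl entropy [23] is the entropy of the outcome of the measurement defined by the coherent states. Lieb proved that, for the harmonic oscillator, it is minimized by the coherent states, and conjectured the same for a spin [16]. Lieb and Solovej proved this conjecture [17] and its extension to the symmetric representations of $SU(N)$ [18]. Zhang has recently obtained the result for all compact connected semisimple Lie groups (see the account in [21, Sect. 1]). None of these results involves a memory.

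For the heterodyne measurement of $M$ oscillators $A$, with outcome $Z$ and memories $B$ and $C$, De Palma [5] proved the optimal relations

$$S(Z|B)\ge M\ln\left(\exp\frac{S(A|B)}{M}+1\right),\qquad S(Z|B)+S(Z|C)\ge M\ln4 .\tag{1}$$

The proof rests on the conditional Entropy Power Inequality [7, 13], which needs a linear phase space. General relations based on overlaps give only $S(Z|B)+S(Z|C)\ge0$, since both observers guess the same measurement. To our knowledge, no optimal analogue of (1) was known for any spin $j\ge1$.

In this paper, we prove analogues of (1) for every irreducible representation of every compact connected Lie group. Let $\lambda$ be the highest weight, $M$ the complex dimension of the manifold of coherent states, and $d$ Weyl's dimension polynomial. The bipartite relation (Theorem 3) is

$$S(Z|B)\ge M\ln\left(\exp\frac{S(A|B)}{M}+1\right)-\ln\frac{2^M d(\lambda/2)}{d(\lambda)},$$

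and the tripartite relation (Theorem 5) is

$$S(Z|B)+S(Z|C)\ge2\ln\frac{d(\lambda)}{d(\lambda/2)} .$$

If the Dynkin labels of $\lambda$ are even, the tripartite bound is the exact minimum (Theorem 7). For an integer spin $j$, this minimum is $2\ln\frac{2j+1}{j+1}$. It is attained by splitting one half of a maximally entangled state between the two memories.

For every spin $j$, states of the same kind attain the bipartite bound at $2j+1$ values of $S(A|B)$. For every group, the bipartite bound is optimal up to $O(n^{-2})$ along each ray $\lambda=n\varpi$, at each fixed value of $S(A|B)$ (Theorem 6). For a class that includes all rectangular Young diagrams of $SU(N)$, we prove a refinement that is attained at $n+1$ values, where $n$ is the number of columns (Theorem 4). We do not determine the exact minimum between the attained values, nor in general for odd Dynkin labels (Remark 4).

The key ingredient is a logarithmic Sobolev inequality with quantum memory (Theorem 1). It bounds the information that a quantum system carries about a point of the flag manifold by the logarithm of Weyl's dimension formula, with the highest weight replaced by one Fisher information for each positive root. The Fisher informations of two memories add up to at most the highest weight (Lemma 2), and both relations follow. Combining a logarithmic Sobolev inequality with a constraint on the Fisher information is the strategy of Carlen [3] for the oscillator without memory. Related entropy bounds on flat space are due to Efroimovich [10] and, with quantum memory, to De Palma and Huber [6].

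Theorem 1 is proved in two steps. On the sphere, we give the memory one spin-$\frac12$ coherent state at a time, and bound the entropy gained at each step with a van Trees inequality for the von Neumann entropy (Theorem 2). As in [5, 17], a Berezin–Lieb inequality then gives the classical limit. For a general group, we write the Haar average as a product of Berezin transforms on spheres, one for each positive root. This factorization is known [11, 19]. We show that the entropic cost of each factor is controlled by the Fisher information of the original state, regardless of the factors already applied (Lemma 1).

Section 2 introduces the coherent states and the Fisher information. Section 3 proves the logarithmic Sobolev inequality. Sections 4 and 5 prove the bipartite and the tripartite relations, and Section 6 treats their optimality.

## 2 Coherent states of compact Lie groups

Let $G$ be a compact connected Lie group. Its centre acts by phases in any irreducible representation, so we assume without loss of generality that $G$ is semisimple and simply connected. Haar measures on compact groups have total mass one. Memories have finite but arbitrary dimension; infinite dimension is treated in Remark 3.

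### 2.1 Roots and weights

Fix a maximal torus $T$ and a set $\Phi_+$ of positive roots. For $\alpha\in\Phi_+$, let $\iota_\alpha:SU(2)\to G$ be the associated homomorphism. Let $E_\alpha$, $F_\alpha$, $H_\alpha$ be the images in the complexified Lie algebra of

$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

For a weight $\mu$ we write $\mu_\alpha=\mu(H_\alpha)$. The Dynkin labels of $\mu$ are the $\mu_\alpha$ with $\alpha$ simple, and we call $\mu$ dominant if they are nonnegative integers. Let $\delta$ be the half sum of the positive roots. Each $\delta_\alpha$ is a positive integer. Weyl's polynomial

$$d(\mu)=\prod_{\alpha\in\Phi_+}\left(1+\frac{\mu_\alpha}{\delta_\alpha}\right)\tag{2}$$

is defined for every real weight. For dominant $\mu$, it is the dimension of the irreducible representation $V_\mu$ with highest weight $\mu$.

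### 2.2 The conditional Wehrl entropy

Throughout, $A$ is the quantum system with Hilbert space $V_\lambda$, where $\lambda\ne0$ is dominant, and $\pi$ is the representation of $G$ on it. The unit highest weight vector satisfies $E_\alpha|\lambda\rangle=0$ and $\|F_\alpha|\lambda\rangle\|^2=\lambda_\alpha$. The coherent states are $|g\rangle=\pi(g)|\lambda\rangle$. By Schur's lemma, for any $|v\rangle\in V_\lambda$,

$$d(\lambda)\int_G\pi(g)|v\rangle\langle v|\pi(g)^\dagger\,dg=\langle v|v\rangle\,\mathbb I .\tag{3}$$

Hence $d(\lambda)|g\rangle\langle g|\,dg$ is a POVM, whose outcome we call $Z$. The conditional Wehrl entropy of a state $\rho_{AB}$ is

$$S(Z|B)=-d(\lambda)\int_G\operatorname{Tr}_B\big[\langle g|\rho_{AB}|g\rangle\ln\langle g|\rho_{AB}|g\rangle\big]dg-S(\rho_B).\tag{4}$$

We set

$$\Phi_\lambda=\{\alpha\in\Phi_+:\lambda_\alpha>0\},\qquad M=|\Phi_\lambda|,\qquad c_\lambda=\prod_{\alpha\in\Phi_\lambda}\frac{\lambda_\alpha+2\delta_\alpha}{\lambda_\alpha+\delta_\alpha}=\frac{2^Md(\lambda/2)}{d(\lambda)} .\tag{5}$$

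The number $M$ is the complex dimension of the manifold of coherent states. For a spin $j$ we have $M=1$, $\lambda_\alpha=2j$ and $\delta_\alpha=1$.

### 2.3 Ensembles and their Fisher information

An *ensemble* on $G$ is a smooth function $\tau$ from $G$ to the positive semidefinite operators on a memory, with $\tau(gt)=\tau(g)$ for $t\in T$ and $\int\operatorname{Tr}\tau\,dg=1$. We define

$$\bar\tau=\int_G\tau\,dg,\qquad \mathcal S(\tau)=-\int_G\operatorname{Tr}[\tau\ln\tau]\,dg,\qquad D(\tau)=S(\bar\tau)-\mathcal S(\tau).$$

If $\operatorname{Tr}\tau$ is constant, $D(\tau)$ is the Holevo information. A state $\rho_{AB}$ defines the ensemble $\tau_B(g)=d(\lambda)\langle g|\rho_{AB}|g\rangle$, and (4) reads

$$S(Z|B)=\ln d(\lambda)-D(\tau_B).\tag{6}$$

Let $\partial_\alpha$ be the left-invariant complex vector field generated by $F_\alpha$. Then $\partial_\alpha\pi(g)=\pi(g)F_\alpha$ and $\partial_\alpha\pi(g)^\dagger=-F_\alpha\pi(g)^\dagger$, so that

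$$\partial_\alpha|g\rangle=\pi(g)F_\alpha|\lambda\rangle,\qquad\partial_\alpha\langle g|=0 .\tag{7}$$

At each point of $G$, diagonalize $\tau=\sum_ip_i|i\rangle\langle i|$. For $0<u<1$ we define

$$J_\alpha(\tau,u)=\int_G\sum_{i,j}\frac{u\,|\langle i|\partial_\alpha\tau|j\rangle|^2}{u\,p_i+(1-u)\,p_j}\,dg,\qquad I_\alpha(\tau)=\int_0^1J_\alpha(\tau,u)\,du\in[0,\infty].\tag{8}$$

The terms with $p_i=p_j=0$ are omitted. Their numerators vanish by polarization, since $\langle v|\tau|v\rangle$ has a minimum at $g$ whenever $|v\rangle\in\ker\tau(g)$.

We call $I_\alpha$ the *Fisher information* along $\alpha$. The quadratic forms in (8) are the building blocks of the monotone metrics [15]. It is essential that we do not symmetrize them in $i$ and $j$.

We need two properties. First, $J_\alpha(\tau,u)$ is nondecreasing in $u$. Second, the Cauchy–Schwarz inequality gives, for any continuous operator-valued function $X$ and whenever $J_\alpha(\tau,u)$ is finite,

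$$u\left|\int_G\operatorname{Tr}[X\,\partial_\alpha\tau]\,dg\right|^2\le J_\alpha(\tau,u)\int_G\Big(u\operatorname{Tr}[X\tau X^\dagger]+(1-u)\operatorname{Tr}[X^\dagger\tau X]\Big)dg .\tag{9}$$

## 3 Logarithmic Sobolev inequality with quantum memory

**Theorem 1 (logarithmic Sobolev inequality with quantum memory).** *Every ensemble $\tau$ on $G$ satisfies*

$$D(\tau)\le\sum_{\alpha\in\Phi_+}\ln\left(1+\frac{I_\alpha(\tau)}{\delta_\alpha}\right).\tag{10}$$

*For every dominant $\mu$, the ensemble of the complex conjugates of the coherent states of $V_\mu$ has $I_\alpha=\mu_\alpha$ and achieves equality.*

### 3.1 The sphere

In this subsection $G=SU(2)$, and we drop the index $\alpha$. For $h\in SU(2)$, consider the orthonormal basis $|0_h\rangle=h\binom01$, $|1_h\rangle=-h\binom10$ of $\mathbb C^2$. From $\partial h=hF$ and $\partial h^\dagger=-Fh^\dagger$ we get

$$\partial|0_h\rangle=0,\qquad\partial|1_h\rangle=-|0_h\rangle,\qquad\partial\langle0_h|=\langle1_h| .\tag{11}$$

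The next theorem says that a memory with small Fisher information cannot predict the qubit $|0_h\rangle$. Its proof uses the integration by parts of the classical van Trees inequality [22].

**Theorem 2 (van Trees inequality for the von Neumann entropy).** *Let $\tau$ be an ensemble on $SU(2)$ with $I=I(\tau)<\infty$, and let $\omega=\int|0_h\rangle\langle0_h|\otimes\tau(h)\,dh$. Then*

$$S(\omega)-S(\bar\tau)\ge\ln\frac{I+2}{I+1}.\tag{12}$$

*Proof.* We first express the left-hand side through quadratic minimization problems, following [14, 20]. Diagonalize $\omega=\sum_ia_i|v_i\rangle\langle v_i|$ and $\mathbb I\otimes\bar\tau=\sum_jb_j|w_j\rangle\langle w_j|$, and let $q_{ij}=a_i|\langle v_i|w_j\rangle|^2$. The $q_{ij}$ form a probability distribution. Since $\omega\le\mathbb I\otimes\bar\tau$, we have $b_j>0$ whenever $q_{ij}>0$. Summing over these pairs, define

$$R(u)=\sum_{i,j}q_{ij}\,\frac{b_j-a_i}{(1-u)a_i+u\,b_j}.$$

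Then

$$\int_0^1R(u)\,du=\sum_{i,j}q_{ij}\ln\frac{b_j}{a_i}=S(\omega)-S(\bar\tau).\tag{13}$$

For $0<u<1$ and an operator $Y$ on the qubit and the memory, let

$$Q_u(Y)=(1-u)\operatorname{Tr}\big[(\mathbb I-Y)^\dagger\omega(\mathbb I-Y)\big]+u\operatorname{Tr}\big[Y(\mathbb I\otimes\bar\tau)Y^\dagger\big].$$

Minimizing separately over each matrix element $\langle v_i|Y|w_j\rangle$ gives

$$\min_YQ_u(Y)=\sum_{i,j}q_{ij}\frac{u(1-u)\,b_j}{(1-u)a_i+u\,b_j}=u(1-u)\big(1+(1-u)R(u)\big).\tag{14}$$

We now bound $Q_u(Y)$ from below. For $r,s\in\{0,1\}$, let $Y_{rs}(h)=\langle r_h|Y|s_h\rangle$, which is an operator on the memory. Let $y_r=\int\operatorname{Tr}[Y_{rr}\tau]\,dh$. Writing $\omega$ and $\bar\tau$ as integrals, we get

$$Q_u(Y)=\int\Big((1-u)\operatorname{Tr}\big[(\mathbb I-Y_{00})^\dagger\tau(\mathbb I-Y_{00})+Y_{01}^\dagger\tau Y_{01}\big]+u\sum_{r,s}\operatorname{Tr}\big[Y_{rs}\tau Y_{rs}^\dagger\big]\Big)dh .$$

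By (11), $\partial Y_{01}=Y_{11}-Y_{00}$. Integration by parts then gives

$$\int\operatorname{Tr}[Y_{01}\,\partial\tau]\,dh=y_0-y_1 .$$

Write $J=J(\tau,u)$, which is finite because it is nondecreasing in $u$ and $I<\infty$. Apply (9) to the two terms with $Y_{01}$, apply the Cauchy–Schwarz inequality to the terms with $Y_{00}$ and $Y_{11}$, and drop the term with $Y_{10}$. This gives

$$Q_u(Y)\ge(1-u)|1-y_0|^2+u\left(|y_0|^2+|y_1|^2+\frac{|y_0-y_1|^2}{J}\right).$$

If $J=0$, then $y_0=y_1$ and the last term is absent. In both cases, minimizing over $y_1$ and then over $y_0$ gives

$$Q_u(Y)\ge(1-u)|1-y_0|^2+u\,\frac{J+2}{J+1}\,|y_0|^2\ge u(1-u)\left(1+\frac{1-u}{1+u+J}\right).$$

Comparing with (14) and using the convexity of $1/x$, we get

$$R(u)\ge\frac1{1+u+J(\tau,u)}\ge\frac1{1+u+I}-\frac{J(\tau,u)-I}{(1+u+I)^2}.$$

The function $J(\tau,u)-I$ is nondecreasing with zero mean, and $(1+u+I)^{-2}$ is decreasing. By Chebyshev's integral inequality, the integral of their product is nonpositive. The claim follows from (13). ∎

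We now iterate Theorem 2. For an integer $m\ge0$, the Berezin transform of a function $\sigma$ on $SU(2)$ is

$$(\mathcal B_m\sigma)(h)=(m+1)\int|\langle0_h|0_{h'}\rangle|^{2m}\,\sigma(h')\,dh' .$$

The left-hand side of the next bound is a noncommutative version of the Donsker–Varadhan functional [9]. The important point is that the right-hand side does not depend on $\sigma$.

**Lemma 1 (cost of a Berezin transform).** *Let $\tau$ be an ensemble on $SU(2)$, and let $\sigma$ be a continuous function on $SU(2)$ with values in the strictly positive operators on the same memory. Then, for every integer $m\ge0$,*

$$\int\operatorname{Tr}\big[\tau\,(\ln\sigma-\ln\mathcal B_m\sigma)\big]dh\le\ln\left(1+\frac{I(\tau)}{m+1}\right).\tag{15}$$

*Proof.* We can assume $I=I(\tau)<\infty$. Let $|h,m\rangle=|0_h\rangle^{\otimes m}$, and define

$$\tau_m(h)=|h,m\rangle\langle h,m|\otimes\tau(h),\qquad\omega_m=\int\tau_m\,dh .$$

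By (11),

$$\partial\tau_1=|0_h\rangle\langle0_h|\otimes\partial\tau+|0_h\rangle\langle1_h|\otimes\tau .$$

In (8), the first term contributes $J(\tau,u)$ and the second contributes $\int\sum_ip_i\,dh=1$. By induction, $I(\tau_m)=I+m$. Theorem 2 applied to $\tau_m$ then shows that

$$S(\omega_m)-\ln(I+m+1)\quad\text{is nondecreasing in }m.\tag{16}$$

On the symmetric subspace of $m$ qubits we have $(m+1)\int|h,m\rangle\langle h,m|\,dh=\mathbb I$. Moreover, $\mathcal B_m\tau(h)=(m+1)\langle h,m|\omega_m|h,m\rangle$. Jensen's operator inequality for the operator concave function $\eta(x)=-x\ln x$ gives the Berezin–Lieb inequality with quantum memory (cf. [1, 5]):

$$S(\omega_m)\le(m+1)\int\operatorname{Tr}\eta\big(\langle h,m|\omega_m|h,m\rangle\big)dh=\mathcal S(\mathcal B_m\tau)+\ln(m+1).$$

The kernels of $\mathcal B_m$ form an approximate identity on the sphere, so $\mathcal B_m\tau\to\tau$ uniformly as $m\to\infty$. The limit of the sequence (16) is therefore at most $\mathcal S(\tau)$, and for every $m$

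$$S(\omega_m)-\mathcal S(\tau)\le\ln(I+m+1).\tag{17}$$

Let $\xi=\int|h,m\rangle\langle h,m|\otimes\sigma(h)\,dh$. This operator is strictly positive on the tensor product of the symmetric subspace with the memory. Jensen's operator inequality for the logarithm gives $\ln\mathcal B_m\sigma(h)\ge\ln(m+1)+\langle h,m|\ln\xi|h,m\rangle$, hence

$$\int\operatorname{Tr}[\tau\ln\mathcal B_m\sigma]\,dh\ge\ln(m+1)+\operatorname{Tr}[\omega_m\ln\xi].$$

The joint convexity of the relative entropy gives

$$\operatorname{Tr}[\omega_m(\ln\omega_m-\ln\xi)]\le\int\operatorname{Tr}[\tau(\ln\tau-\ln\sigma)]\,dh .$$

By the last two inequalities, the left-hand side of (15) is at most $S(\omega_m)-\mathcal S(\tau)-\ln(m+1)$. The claim follows from (17). ∎

### 3.2 Proof of Theorem 1

For $\alpha\in\Phi_+$ and a continuous right $T$-invariant function $\sigma$ on $G$, define

$$(\mathcal B^\alpha\sigma)(g)=\delta_\alpha\int_{SU(2)}|h_{11}|^{2\delta_\alpha-2}\,\sigma(g\,\iota_\alpha(h))\,dh .\tag{18}$$

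This is an average with respect to a probability measure. It preserves right $T$-invariance, since conjugation by $T$ acts on $\iota_\alpha(SU(2))$ as conjugation by diagonal unitary matrices.

Write $\sigma_g(h)=\sigma(g\,\iota_\alpha(h))$. Since $|(h^\dagger h')_{11}|=|\langle0_h|0_{h'}\rangle|$, we have

$$(\mathcal B^\alpha\sigma)_g=\mathcal B_{\delta_\alpha-1}\,\sigma_g .$$

Let $P(g)=\int\operatorname{Tr}\tau_g\,dh$. If $P(g)=0$, then $\tau_g$ vanishes identically and we set $K(g)=0$. Otherwise $\tau_g/P(g)$ is an ensemble on $SU(2)$, and we let $K(g)$ be its Fisher information. The integrand of (8) is homogeneous of degree one in $\tau$, and $\partial\tau_g=(\partial_\alpha\tau)_g$. The invariance of the Haar measure then gives

$$\int_GP\,dg=1,\qquad\int_GP\,K\,dg=I_\alpha(\tau).$$

Let $\sigma$ be strictly positive. Apply Lemma 1 to $\tau_g/P(g)$ and $\sigma_g$, multiply by $P(g)$ and integrate over $g$. By the concavity of the logarithm,

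$$\int_G\operatorname{Tr}\big[\tau(\ln\sigma-\ln\mathcal B^\alpha\sigma)\big]dg\le\int_GP\ln\left(1+\frac K{\delta_\alpha}\right)dg\le\ln\left(1+\frac{I_\alpha(\tau)}{\delta_\alpha}\right).\tag{19}$$

By Lemma 3 in the Appendix, there is an ordering $\beta_1,\dots,\beta_\ell$ of $\Phi_+$ such that $\mathcal B^{\beta_\ell}\cdots\mathcal B^{\beta_1}$ is the average over $G$. For $\epsilon>0$, define

$$\sigma_0=\tau+\epsilon\,\mathbb I,\qquad\sigma_j=\mathcal B^{\beta_j}\sigma_{j-1},$$

so that $\sigma_\ell=\bar\tau+\epsilon\,\mathbb I$. Apply (19) with $\sigma=\sigma_{j-1}$ and $\alpha=\beta_j$, and sum over $j$. The sum telescopes:

$$\int_G\operatorname{Tr}[\tau\ln(\tau+\epsilon)]\,dg-\operatorname{Tr}[\bar\tau\ln(\bar\tau+\epsilon)]\le\sum_{\alpha\in\Phi_+}\ln\left(1+\frac{I_\alpha(\tau)}{\delta_\alpha}\right).$$

The limit $\epsilon\to0$ gives (10).

Finally, let $\tau(g)=|\bar g\rangle\langle\bar g|$, where $|\bar g\rangle$ is the complex conjugate of the coherent state $|g\rangle$ of $V_\mu$. By (7), $\partial_\alpha\tau=|\bar g\rangle\langle v|$, where $|v\rangle$ is orthogonal to $|\bar g\rangle$ and $\langle v|v\rangle=\mu_\alpha$. Hence $J_\alpha(\tau,u)=\mu_\alpha$ for every $u$. By (3), $D(\tau)=\ln d(\mu)$, so equality in (10) is Weyl's formula (2). ∎

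## 4 Bipartite quantum memory uncertainty relation

**Theorem 3 (bipartite relation).** *Let $A$ have Hilbert space $V_\lambda$, let $B$ be a memory, and let $M$ and $c_\lambda$ be as in (5). Then every state $\rho_{AB}$ satisfies*

$$S(Z|B)\ge M\ln\left(\exp\frac{S(A|B)}M+1\right)-\ln c_\lambda .\tag{20}$$

**Remark 1.** For a spin $j$, (20) becomes

$$S(Z|B)\ge\ln\left(e^{S(A|B)}+1\right)-\ln\frac{2j+2}{2j+1}.$$

For $G=SU(2)^M$ with all the spins equal to $j$, we have $c_\lambda\to1$ as $j\to\infty$. Identify the Fock states of $M$ oscillators with weight vectors, and rescale the stereographic coordinates by $\sqrt{2j}$ (cf. [17]). For a state with bounded photon number and a finite-dimensional memory, (4) tends to the conditional entropy of the heterodyne outcome by dominated convergence. For these states, (20) thus implies the first relation in (1), without the Entropy Power Inequality.

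**Corollary 1 (witness of distillable entanglement).** *If $S(Z|B)<\ln(d(\lambda)/d(\lambda/2))$, then $S(A|B)<0$, and the one-way distillable entanglement of $\rho_{AB}$ is at least*

$$-M\ln\left(c_\lambda^{1/M}\exp\frac{S(Z|B)}M-1\right)>0 .$$

*Proof.* By (20), this quantity is at most $-S(A|B)$, which is an achievable distillation rate [8]. It is positive by (5). ∎

The relation can be refined when the manifold of coherent states has more symmetry. Let $\varpi$ be a fundamental weight, and let $L\subset G$ be the stabilizer of its highest weight ray. We call $\varpi$ *cominuscule* if $L$ acts irreducibly on $\mathfrak n=\operatorname{span}\{F_\alpha:\varpi_\alpha>0\}$. These weights correspond to the irreducible compact Hermitian symmetric spaces.

All the fundamental weights of $SU(N)$ are cominuscule. The next theorem thus covers every rectangular Young diagram. In particular it covers the symmetric representations, for which $d(x\varpi)=\binom{x+N-1}{N-1}$.

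**Theorem 4 (bipartite relation for Hermitian symmetric spaces).** *Let $\lambda=n\varpi$ with $\varpi$ cominuscule. Given a state $\rho_{AB}$, let $x\in[0,n]$ be the unique solution of*

$$S(A|B)=\ln\frac{d((n-x)\varpi)}{d(x\varpi)} .$$

*Then*

$$S(Z|B)\ge\ln\frac{d(n\varpi)}{d(x\varpi)} .\tag{21}$$

The solution exists and is unique because $|S(A|B)|\le\ln d(\lambda)$ and $d(x\varpi)$ is strictly increasing in $x\ge0$.

### 4.1 Proof of Theorem 3

The link with Theorem 1 is the following version with quantum memory of Carlen's identity [3].

**Lemma 2 (sharing of the Fisher information).** *Let $|\psi\rangle$ be a pure state of $ABC$, and let $\tau_B$ and $\tau_C$ be the ensembles defined by its marginals on $AB$ and $AC$. Then, for every $\alpha\in\Phi_+$,*

$$I_\alpha(\tau_B)+I_\alpha(\tau_C)\le\lambda_\alpha .$$

*Proof.* Enlarging one memory, we can assume $\dim B=\dim C$. Consider the vectors of $BC$

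$$|\phi(g)\rangle=\sqrt{d(\lambda)}\,\langle g|\psi\rangle,\qquad|\chi(g)\rangle=\sqrt{d(\lambda)}\,\langle\lambda|F_\alpha^\dagger\,\pi(g)^\dagger|\psi\rangle .$$

By (7), $\partial_\alpha(|\phi\rangle\langle\phi|)=|\phi\rangle\langle\chi|$. By (3), $\int\langle\chi|\chi\rangle\,dg=\lambda_\alpha$.

At each $g$, choose Schmidt bases such that $|\phi\rangle=\sum_i\sqrt{p_i}\,|i\rangle|i\rangle$, and write $|\chi\rangle=\sum_{b,c}\chi_{bc}|b\rangle|c\rangle$. Since $\tau_B$ and $\tau_C$ are the partial traces of $|\phi\rangle\langle\phi|$,

$$\langle c|\partial_\alpha\tau_B|b\rangle=\sqrt{p_c}\;\overline{\chi_{bc}},\qquad\langle b|\partial_\alpha\tau_C|c\rangle=\sqrt{p_b}\;\overline{\chi_{bc}} .$$

Therefore, omitting the terms with $p_b=p_c=0$,

$$J_\alpha(\tau_B,u)+J_\alpha(\tau_C,1-u)=\int_G\sum_{b,c}\frac{u\,p_c+(1-u)\,p_b}{u\,p_c+(1-u)\,p_b}\,|\chi_{bc}|^2\,dg\le\lambda_\alpha .$$

The claim follows by integrating over $u$. ∎

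Let $C$ purify $\rho_{AB}$, and set $k_\alpha=I_\alpha(\tau_B)$. By Lemma 2, $0\le k_\alpha\le\lambda_\alpha$ and $I_\alpha(\tau_C)\le\lambda_\alpha-k_\alpha$. In particular, both Fisher informations vanish for $\alpha\notin\Phi_\lambda$. Theorem 1 together with (2) and (6) gives

$$e^{-S(Z|B)}\le\prod_{\alpha\in\Phi_\lambda}\frac{k_\alpha+\delta_\alpha}{\lambda_\alpha+\delta_\alpha},\qquad e^{-S(Z|C)}\le\prod_{\alpha\in\Phi_\lambda}\frac{\lambda_\alpha-k_\alpha+\delta_\alpha}{\lambda_\alpha+\delta_\alpha}.\tag{22}$$

Let $t_\alpha=(k_\alpha+\delta_\alpha)/(\lambda_\alpha+2\delta_\alpha)$. By the inequality between the geometric and the arithmetic mean,

$$e^{-S(Z|B)/M}+e^{-S(Z|C)/M}\le c_\lambda^{1/M}\left(\prod_{\alpha\in\Phi_\lambda}t_\alpha^{1/M}+\prod_{\alpha\in\Phi_\lambda}(1-t_\alpha)^{1/M}\right)\le c_\lambda^{1/M}.\tag{23}$$

The operators $\tau_B(g)$ and $\tau_C(g)$ have the same nonzero eigenvalues, and $S(\rho_C)=S(\rho_{AB})$. Hence, as in [5],

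$$S(Z|C)=S(Z|B)-S(A|B).\tag{24}$$

Inserting (24) in (23) gives (20). ∎

### 4.2 Proof of Theorem 4

We keep the notation above. For $X\in\mathfrak n$, let $I_X$ be defined as in (8) for $\tau_B$, with the left-invariant derivative along $X$ in place of $\partial_\alpha$. Then $X\mapsto I_X$ is a nonnegative Hermitian quadratic form. It is finite, since it is finite on the basis $\{F_\alpha\}$. It is invariant under $L$, since $\tau_B(gl)=\tau_B(g)$ for $l\in L$.

The nonzero form $X\mapsto\|X|\lambda\rangle\|^2$ is also invariant under $L$. By Schur's lemma the two forms are proportional, so $k_\alpha=k\,\varpi_\alpha$ for a single $k\in[0,n]$. Then (22) becomes

$$S(Z|B)\ge\ln\frac{d(n\varpi)}{d(k\varpi)},\qquad S(Z|C)\ge\ln\frac{d(n\varpi)}{d((n-k)\varpi)} .$$

If $k\le x$, the first inequality gives (21). If $k\ge x$, the second inequality and (24) give

$$S(Z|B)\ge\ln\frac{d(n\varpi)}{d((n-x)\varpi)}+S(A|B)=\ln\frac{d(n\varpi)}{d(x\varpi)} .\qquad∎$$

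## 5 Tripartite quantum memory uncertainty relation

**Theorem 5 (tripartite relation).** *Let $A$ have Hilbert space $V_\lambda$, and let $B$ and $C$ be memories. Then every state $\rho_{ABC}$ satisfies*

$$\exp\left(-\frac{S(Z|B)}M\right)+\exp\left(-\frac{S(Z|C)}M\right)\le c_\lambda^{1/M},\tag{25}$$

*and in particular*

$$S(Z|B)+S(Z|C)\ge2\ln\frac{d(\lambda)}{d(\lambda/2)} .\tag{26}$$

*Proof.* Let $C'$ purify $\rho_{ABC}$. The data-processing inequality gives $S(Z|C)\ge S(Z|CC')$, so (25) follows from (23) applied to the memories $B$ and $CC'$. The left-hand side of (25) is at least $2\exp\big(-\frac{S(Z|B)+S(Z|C)}{2M}\big)$. Together with (5), this gives (26). ∎

**Remark 2.** For a spin $j$ with trivial memories, the minimum of the left-hand side of (26) is $4j/(2j+1)$ [17], which tends to $2$ as $j\to\infty$. For an integer spin with quantum memories, the minimum is $2\ln\frac{2j+1}{j+1}$ by Theorem 7 below. This is strictly smaller, and tends to $\ln4$.

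**Remark 3.** Theorems 3, 4 and 5 extend to memories with separable Hilbert spaces. Define $S(Z|B)$ and $S(A|B)$ as $\ln d(\lambda)$ minus the relative entropy of the joint state with respect to the product of the uniform state and $\rho_B$. Apply to each memory a sequence of channels with finite-dimensional outputs that converges strongly to the identity. The conditional entropies converge by the monotonicity and the lower semicontinuity of the relative entropy, so the inequalities pass to the limit.

## 6 Optimality of the uncertainty relations

Let $\lambda=\mu+\nu$ with $\mu$ and $\nu$ dominant. The product of the highest weight vectors generates a copy of $V_\lambda$ in $V_\mu\otimes V_\nu$. Hence there is an isometry $W:V_\lambda\to V_\mu\otimes V_\nu$ with $W|g\rangle=|g\rangle_\mu\otimes|g\rangle_\nu$. It plays the role of a beam-splitter.

Let $B$ and $C$ have the conjugate Hilbert spaces $\overline{V_\mu}$ and $\overline{V_\nu}$. For an orthonormal basis $\{|i\rangle\}$ of $V_\lambda$, define

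$$|\psi^{(\mu,\nu)}\rangle=\frac1{\sqrt{d(\lambda)}}\sum_i|i\rangle_A\otimes\overline{W|i\rangle} .$$

Then $\sqrt{d(\lambda)}\,\langle g|\psi^{(\mu,\nu)}\rangle=|\bar g\rangle_\mu\otimes|\bar g\rangle_\nu$, so $\tau_B$ and $\tau_C$ are the equality cases of Theorem 1. Both inequalities in (22) are equalities with $k_\alpha=\mu_\alpha$, and

$$S(Z|B)=\ln\frac{d(\lambda)}{d(\mu)},\qquad S(Z|C)=\ln\frac{d(\lambda)}{d(\nu)},\qquad S(A|B)=\ln\frac{d(\nu)}{d(\mu)} .\tag{27}$$

**Theorem 6 (optimality of the bipartite relation).**

1. *If the Dynkin labels of $\lambda$ are even, (20) is attained at $S(A|B)=0$.*
2. *If $\lambda=n\delta$, then (20) is attained at $S(A|B)=M\ln\frac{n-k+1}{k+1}$ for each $k=0,\dots,n$. This includes every spin $j$, with $n=2j$.*
3. *Under the hypotheses of Theorem 4, (21) is attained for each $x=0,\dots,n$.*
4. *Fix any dominant $\varpi\ne0$ and any $s\in\mathbb R$, and let $\lambda=n\varpi$. As $n\to\infty$, the infimum of $S(Z|B)$ over all memories and all states with $S(A|B)=s$ is*

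$$M\ln\left(e^{s/M}+1\right)-\ln c_\lambda+O(n^{-2}).$$

The correction $\ln c_\lambda$ is of order $1/n$, so it is larger than the error term.

*Proof.* By (23) and (24), the difference between the two sides of (20) for $\psi^{(\mu,\nu)}$ is

$$-M\ln\left(\prod_{\alpha\in\Phi_\lambda}t_\alpha^{1/M}+\prod_{\alpha\in\Phi_\lambda}(1-t_\alpha)^{1/M}\right),\qquad t_\alpha=\frac{\mu_\alpha+\delta_\alpha}{\lambda_\alpha+2\delta_\alpha}.\tag{28}$$

It vanishes if $t_\alpha$ does not depend on $\alpha$. This gives claim 1 with $\mu=\lambda/2$, and claim 2 with $\mu=k\delta$. Claim 3 is (27) with $\mu=x\varpi$.

For claim 4, the lower bound is Theorem 3. For the upper bound, take $\mu=k\varpi$. Then $t_\alpha=k/n+O(1/n)$ uniformly in $k$, and the conditional entropy is

$$s_k=\sum_{\alpha\in\Phi_\lambda}\ln\frac{1-t_\alpha}{t_\alpha}.$$

This sequence decreases from $\ln d(\lambda)$ to $-\ln d(\lambda)$. For large $n$ we can therefore choose $k$ with $s_{k+1}\le s\le s_k$. Then $k/n$ stays in a compact subset of $(0,1)$, and $s_k-s_{k+1}=O(1/n)$.

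For both $k$ and $k+1$, the $t_\alpha$ differ from each other by $O(1/n)$. The geometric means in (28) thus differ from the arithmetic means by $O(n^{-2})$, and (28) is $O(n^{-2})$.

Mix the two states, storing the label of the mixture in $B$. Both $S(A|B)$ and $S(Z|B)$ are affine under this operation, so we can achieve $S(A|B)=s$. The function $M\ln(e^{s/M}+1)$ has bounded second derivative, so the mixture adds an error $O((s_k-s_{k+1})^2)=O(n^{-2})$. ∎

**Theorem 7 (optimality of the tripartite relation).** *Let $\varepsilon$ be the sum of the fundamental weights at which $\lambda$ has an odd Dynkin label. Then the infimum over all memories and all states satisfies*

$$0\le\inf\big(S(Z|B)+S(Z|C)\big)-2\ln\frac{d(\lambda)}{d(\lambda/2)}\le-\sum_{\alpha\in\Phi_+}\ln\left(1-\frac{\varepsilon_\alpha^2}{(\lambda_\alpha+2\delta_\alpha)^2}\right).\tag{29}$$

*In particular, if all the Dynkin labels of $\lambda$ are even, (26) is optimal and is attained by $\psi^{(\lambda/2,\lambda/2)}$.*

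*Proof.* The lower bound is Theorem 5. The weights $\mu=(\lambda-\varepsilon)/2$ and $\nu=(\lambda+\varepsilon)/2$ are dominant, and (2) gives

$$\frac{d(\mu)\,d(\nu)}{d(\lambda/2)^2}=\prod_{\alpha\in\Phi_+}\left(1-\frac{\varepsilon_\alpha^2}{(\lambda_\alpha+2\delta_\alpha)^2}\right).$$

The upper bound follows from (27). ∎

**Remark 4.** For odd Dynkin labels, (26) need not be optimal. For spin $\frac12$, the coherent state measurement is a spin measurement along a uniformly random axis. Averaging the tripartite relation of [2] over pairs of orthogonal axes gives $S(Z|B)+S(Z|C)\ge\ln2$, so in this case the upper bound in (29) is exact. For a half-integer spin $j\ge\frac32$, (29) determines the infimum within $-\ln(1-(2j+2)^{-2})$, and its exact value remains open.

## Appendix

The following lemma is a form of the Gindikin–Karpelevich reduction to rank one [11]. It is equivalent to the product formula for the invariant measure in [19]. We include a proof in our notation.

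**Lemma 3 (factorization of the Haar average).** *There is an ordering $\beta_1,\dots,\beta_\ell$ of $\Phi_+$ such that every continuous right $T$-invariant function $f$ on $G$ satisfies*

$$\mathcal B^{\beta_\ell}\cdots\mathcal B^{\beta_1}f=\int_Gf\,dg .$$

*Proof.* By linearity we can assume that $f$ is scalar and nonnegative. Let $r_1\cdots r_\ell$ be a reduced expression of the longest element of the Weyl group, where $r_j$ is the reflection in the simple root $\gamma_j$. Set $w_j=r_1\cdots r_j$ and $\beta_j=w_{j-1}\gamma_j$. The $\beta_j$ enumerate $\Phi_+$, and $w_j\Phi_+$ is obtained from $\Phi_+$ by changing the signs of $\beta_1,\dots,\beta_j$. In particular,

$$\beta_1+\dots+\beta_j=\delta-w_j\delta .$$

Let $N_\pm$ be the unipotent subgroups of the complexification $G_{\mathbb C}$ associated with $\pm\Phi_+$. By the Iwasawa decomposition, each element of $G_{\mathbb C}$ is uniquely a product $gan$. Here $g\in G$, $n\in N_+$, and $a=\exp X$ with $X$ in the real span of the $H_\alpha$. Write $a^\mu=e^{\mu(X)}$, and define

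$$f_0(gan)=a^{-4\delta}f(g).$$

Harish-Chandra's integral formula [12, Ch. I, Thm. 5.20] states that, for $g\in G$ and a suitably normalized Haar measure on $N_-$,

$$\int_{N_-}f_0(gy)\,dy=\int_Gf\,dg' .\tag{30}$$

The exponent is $4\delta$ because each root space has real dimension two.

Let $U_j=w_jN_+w_j^{-1}$ and $N_j=U_j\cap N_-$. The roots of $N_j$ are $-\beta_1,\dots,-\beta_j$. For $z\in G_{\mathbb C}$, define

$$f_j(z)=\int_{N_j}f_0(zy)\,dy .$$

We have $U_j=N_j(U_j\cap N_+)$, and $f_0$ is right $N_+$-invariant. This is therefore an integral over $U_j/(U_j\cap N_+)$ with its invariant measure, so $f_j$ is right $U_j$-invariant. The change of variables $y\mapsto aya^{-1}$ has Jacobian $a^{-2(\beta_1+\dots+\beta_j)}$, hence

$$f_j(za)=a^{-2\delta-2w_j\delta}f_j(z).\tag{31}$$

Let $\beta=\beta_j$. We have $N_j=\exp(\mathbb CF_\beta)\,N_{j-1}$, and the Haar measure of $N_j$ is the product measure. In $SL(2,\mathbb C)$, with $t=\sqrt{1+|\zeta|^2}$,

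$$\begin{pmatrix}1&0\\\zeta&1\end{pmatrix}=h(\zeta)\begin{pmatrix}t&0\\0&t^{-1}\end{pmatrix}\begin{pmatrix}1&\bar\zeta/t^2\\0&1\end{pmatrix},\qquad h(\zeta)=\frac1t\begin{pmatrix}1&-\bar\zeta\\\zeta&1\end{pmatrix}.$$

Since $\beta=w_{j-1}\gamma_j$, we have $\exp(\mathbb CE_\beta)\subset U_{j-1}$ and $(w_{j-1}\delta)(H_\beta)=1$. The $U_{j-1}$-invariance of $f_{j-1}$ and (31) then give, for $g\in G$ and up to a constant factor,

$$f_j(g)=\int_{\mathbb C}f_{j-1}\big(g\,\iota_\beta(h(\zeta))\big)\,\frac{d^2\zeta}{(1+|\zeta|^2)^{\delta_\beta+1}} .$$

The measure $(1+|\zeta|^2)^{-2}d^2\zeta/\pi$ is the invariant probability measure on $SU(2)/U(1)$, and $|h(\zeta)_{11}|^2=(1+|\zeta|^2)^{-1}$. Comparing with (18), we see by induction that $f_j$ is proportional on $G$ to $\mathcal B^{\beta_j}\cdots\mathcal B^{\beta_1}f$, with a constant independent of $f$.

Since $N_\ell=N_-$, (30) gives the claim up to a constant factor. Taking $f=1$ shows that this factor is one. ∎
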